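\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\DGap}{\mathrm{DGap}}
\newcommand{\MBR}{\mathrm{MBR\text{-}Reg}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regularized Online RLHF with Generalized Bilinear Preferences:\\ A Short Proof by Completing the Square}
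\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{lee2026}: in a generalized bilinear preference game with any strongly convex regularizer, a greedy policy has dual gap at most quadratic in the estimation error. We give a proof of a few lines, which also improves the constant by a factor of more than four. The proof applies strong convexity at the greedy policy in the \emph{estimated} game and completes a square. It needs no best response, Taylor expansion or self-bounding inequality. The same computation leads to a one-page proof of their regret bound for Greedy Sampling, with $d^2\log T$ in place of $d^4(\log T)^2$ at fixed link curvature. For that bound we assume feature coverage in each context, and we show that coverage on average over contexts, as originally stated, does not suffice.
\end{abstract}

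\section{Introduction}

\paragraph{Regularized Preference Games.}
When preferences can be cyclic, there may be no reward function to maximize. Nash learning from human feedback instead seeks the equilibrium of a regularized game whose payoff is the probability of winning a comparison \citep{munos2024}. The payoff is unknown, and a \emph{greedy} learner plays the equilibrium of its current estimate. For KL regularization, \citet{wu2025} showed that this rule has regret polylogarithmic in the horizon.

\paragraph{The Quadratic Error Bound.}
\citet{lee2026} obtained fast rates for all strongly convex regularizers under the Generalized Bilinear Preference Model (GBPM). Their main technical result, Theorem~3.1, states that a greedy policy $\hpi$ satisfies
\begin{equation}\label{eq:original}
\DGap_\eta(\hpi)\le L_\mu\min\Bigl\{(2L_\mu\eta\beta+1)\,\cE,\ \sqrt{\cE}+\tfrac12\cE\Bigr\},
\end{equation}
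where $\cE$ is the mean squared estimation error along the features of $\hpi$. All notation is defined below. Both of their regret theorems rest on \eqref{eq:original}.

Their proof introduces the true best response to $\hpi$ and expands the link function to second order. It bounds the gap by the distance to that response, bounds the distance by the gap, and solves the resulting inequality. This leads us to ask:
\begin{center}
\emph{Can the quadratic bound be read off directly from the estimated game?}
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Direct Proof of the Quadratic Bound.} An opponent at distance $D$ from $\hpi$ loses order $D^2$ in the estimated game, and the estimation error gives back only order $D$. Maximizing over $D$ proves a sharper form of \eqref{eq:original} (Section~\ref{sec:gap}).
\item \textbf{A Direct Proof of Logarithmic Regret.} A second completed square and Markov's inequality give the regret bound for Greedy Sampling, without confidence sequences or Freedman's inequality. The coverage assumption needs a correction, which we justify by a counterexample (Section~\ref{sec:regret}).
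\end{itemize}

\section{Problem Setting}

Contexts $x$ are drawn from a distribution $d_0$. A policy $\pi$ assigns to each $x$ a distribution $\pi_x$ on the action set $\mathcal A$, and $\Pi$ is a convex class of policies. All maps are assumed measurable. We write $\ip{g}{p}=\int g\,dp$, and $\norm{p}_1$ for the total mass of $|p|$.

\subsection{Generalized Bilinear Preference Model}

A known feature map $\phi(x,a)$ takes values in the Euclidean unit ball of $\R^d$. We write $\phi_a$ when $x$ is understood. Action $a$ beats action $b$ with probability $\mu(\phi_a^\top\Theta_\star\phi_b)$, where the unknown $\Theta_\star$ lies in the space $\Skew(d)$ of skew-symmetric $d\times d$ matrices. The link $\mu:\R\to[0,1]$ is $L_\mu$-Lipschitz and satisfies $\mu(z)+\mu(-z)=1$. We need no rank condition. Remark~\ref{rem:link} compares our condition on $\mu$ with the original one.

\subsection{Regularized Game and Nash Equilibrium}

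The regularizer $\psi\ge0$ is $\beta^{-1}$-strongly convex: for distributions $p,q$ on $\mathcal A$ and $s\in[0,1]$,
\begin{equation}\label{eq:sc}
\psi\bigl((1-s)p+sq\bigr)\le(1-s)\psi(p)+s\psi(q)-\frac{s(1-s)}{2\beta}\norm{p-q}_1^2 .
\end{equation}
For $\eta\in(0,\infty]$ and $\Theta\in\Skew(d)$, the payoff is the real-valued function
\[
J_\eta(\pi,\pi';\Theta)=\E_x\Bigl[\E_{a\sim\pi_x,\,b\sim\pi'_x}\,\mu(\phi_a^\top\Theta\phi_b)-\eta^{-1}\psi(\pi_x)+\eta^{-1}\psi(\pi'_x)\Bigr]
\]
on $\Pi\times\Pi$. Exchanging the players turns $J_\eta$ into $1-J_\eta$, so $J_\eta(\pi,\pi;\Theta)=\frac12$ for all $\pi$ and $\Theta$.

A \emph{greedy policy} for an estimate $\hTheta\in\Skew(d)$ is a symmetric Nash equilibrium of the estimated game, that is, a policy $\hpi\in\Pi$ with
\begin{equation}\label{eq:ne}
J_\eta(\hpi,\pi;\hTheta)\ge\tfrac12\qquad\text{for all }\pi\in\Pi .
\end{equation}
Equivalently, $\hpi$ maximizes $\inf_\pi J_\eta(\cdot,\pi;\hTheta)$. This equivalence is part of the setting of \citet{lee2026}: by the minimax theorem and symmetry, the value $v$ of the game satisfies $v=1-v$. For readers who want it without compactness assumptions, Appendix~\ref{app:value} gives an elementary proof.

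\subsection{Online Protocol and Max-Regret}

In round $t$, the learner chooses two policies based on the past. Given a fresh context $x_t\sim d_0$, it draws actions $a_t,b_t$ independently from them and observes the indicator $r_t$ that $a_t$ wins. Only the first policy $\hpi_t$ is evaluated:
\[
\DGap_\eta(\hpi)=\sup_{\pi\in\Pi}\Bigl\{\tfrac12-J_\eta(\hpi,\pi;\Theta_\star)\Bigr\},
\qquad
\MBR_\eta(T)=\sum_{t=1}^T\DGap_\eta(\hpi_t).
\]

\section{A Direct Analysis of the Dual Gap}\label{sec:gap}

Each entry of the following minimum is at most the corresponding entry of \eqref{eq:original}.

\begin{theorem}\label{thm:gap}
Let $\hpi$ be greedy for an arbitrary $\hTheta\in\Skew(d)$. Put $E=\Theta_\star-\hTheta$ and $\cE=\E_x\E_{a\sim\hpi_x}\norm{E\phi_a}_2^2$. Then
\[
\DGap_\eta(\hpi)\le\min\Bigl\{\tfrac12\eta\beta L_\mu^2\,\cE,\ L_\mu\sqrt{\cE}\Bigr\},
\]
where the first entry is omitted if $\eta=\infty$.
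\end{theorem}

\subsection{Proof of Theorem~\ref{thm:gap}}

\paragraph{Error Minus Margin.}
Define the margin of $\hpi$ in the estimated game and the error against an action $b$ by
\[
f(\pi)=J_\eta(\hpi,\pi;\hTheta)-\tfrac12,
\qquad
g_x(b)=\E_{a\sim\hpi_x}\bigl[\mu(\phi_a^\top\hTheta\phi_b)-\mu(\phi_a^\top\Theta_\star\phi_b)\bigr].
\]
Then $f\ge0=f(\hpi)$ by \eqref{eq:ne}. Since $\mu$ is Lipschitz and $E^\top=-E$, we have $|g_x|\le\varepsilon_x:=L_\mu\E_{a\sim\hpi_x}\norm{E\phi_a}_2$, and $\E_x\varepsilon_x^2\le L_\mu^2\cE$ by Jensen's inequality. The two games have the same regularizer, so for every $\pi\in\Pi$,
\begin{equation}\label{eq:id}
\tfrac12-J_\eta(\hpi,\pi;\Theta_\star)=\E_x\ip{g_x}{\pi_x}-f(\pi).
\end{equation}
This is at most $\E_x\varepsilon_x\le L_\mu\sqrt{\cE}$, which is the second bound.

\paragraph{Completing the Square.}
Let $\eta<\infty$ and $D_x=\norm{\pi_x-\hpi_x}_1$. By \eqref{eq:sc}, for $0<s<1$,
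\[
0\le\frac{f\bigl((1-s)\hpi+s\pi\bigr)}{s}\le f(\pi)-\frac{1-s}{2\eta\beta}\,\E_xD_x^2 ,
\]
so $f(\pi)\ge\E_xD_x^2/(2\eta\beta)$. Taking $\pi=\hpi$ in \eqref{eq:id} shows that $\E_x\ip{g_x}{\hpi_x}=0$. Hence \eqref{eq:id} equals
\[
\E_x\ip{g_x}{\pi_x-\hpi_x}-f(\pi)
\le\E_x\Bigl[\varepsilon_xD_x-\frac{D_x^2}{2\eta\beta}\Bigr]
\le\frac{\eta\beta}{2}\,\E_x\varepsilon_x^2
\le\frac{\eta\beta L_\mu^2}{2}\,\cE ,
\]
which is the first bound. \qed

\subsection{Discussions}

The first step in the proof of \citet{lee2026} discards the margin, using only $f\ge0$. The curvature must then be recovered at the best response in the true game. There the squared distance is bounded by the unknown gap, which is why a self-bounding inequality appears. We keep the margin, and it supplies the negative quadratic term against every opponent at once. Their Lemmas~3.3 and~3.4, the Cauchy--Schwarz decoupling over contexts and the Taylor remainder are all unnecessary. A best response need not even exist.

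\begin{remark}[The condition on the link]\label{rem:link}
\citet{lee2026} bound $\dot\mu$ and $|\ddot\mu|$ by $L_\mu$ on the logits of their model class. For an estimate outside that class, their proof also needs control of $\mu$ between the true and estimated logits. We use the Lipschitz bound only on that interval.

Our proof gives \eqref{eq:original} even if one grants only what their Taylor step uses, namely $|\dot\mu|\le L_\mu$ at the true logit and $|\ddot\mu|\le L_\mu$ on the interval. With $e=\phi_a^\top E\phi_b$, the integrand of $g_x$ is then at most $L_\mu|e|+\frac12L_\mu e^2$ in absolute value. Clip it to $[-L_\mu|e|,L_\mu|e|]$. It remains antisymmetric in $(a,b)$, so $\ip{g_x}{\hpi_x}=0$, and the right side of \eqref{eq:id} changes by at most $\frac12L_\mu\cE$. Both bounds therefore hold with $\frac12L_\mu\cE$ added, which still implies \eqref{eq:original}.
\end{remark}

\paragraph{Relations to Prior Works.}
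The use of antisymmetry to replace $\pi$ by $\pi-\hpi$ is due to \citet{lee2026}. The closest later proof we know is that of \citet[Lemma~B.20]{nan2026}, for KL regularization and general preferences. They already apply antisymmetry to the preference error itself, as we do, without expanding a link. Otherwise they follow \citeauthor{lee2026}, using the equilibrium inequality first and strong convexity afterwards. \citet{wang2026} and \citet{zhang2026} prove quadratic bounds for KL-regularized games through identities for the Gibbs best response, which are specific to KL.

Weighing quadratic growth against a linear perturbation is classical \citep{bonnans2000}. It is also the reason that the conjugate of a strongly convex function is smooth \citep[see][]{kakade2012}. Our observation is that this computation, made at $\hpi$ in the estimated game, proves the whole theorem.

\section{From the Quadratic Bound to Logarithmic Regret}\label{sec:regret}

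\subsection{Feature Diversity}

\begin{assumption}\label{ass:cov}
The learner has a policy $\rho$ with $\E_{b\sim\rho_x}[\phi_b\phi_b^\top]\succeq\Cmin I$ for $d_0$-almost every $x$, where $\Cmin>0$.
\end{assumption}

\citet[Assumption~4.1]{lee2026} state this inequality only after averaging over $x$. The two versions agree when there is a single context. Their regret proof, however, applies the inequality conditionally on the first player's feature, and the two players share a context. Assumption~\ref{ass:cov} justifies that step, which is also the only use we make of it. Under the averaged version the regret can be linear (Proposition~\ref{prop:counter}).

\subsection{Logarithmic Regret via Greedy Sampling}

As in \citet[Section~4.2]{lee2026}, let $\mu$ be logistic. Thus $L_\mu=\frac14$ and $\mu=m'$ for $m(z)=\log(1+e^z)$. Let $\cK\subset\Skew(d)$ be a compact convex set that contains $\Theta_\star$ and on which $\norm{\Theta}_F\le S$. Their choice is the full Frobenius ball in $\Skew(d)$. As in their proof, let $\kappa\in(0,\frac14]$ be a lower bound for $\dot\mu(\phi^\top\Theta\phi')$ over $\Theta\in\cK$ and $\phi,\phi'$ in the unit ball.

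Identify matrices with vectors in $\R^{d^2}$, and set
\[
v_t=\phi(x_t,a_t)\phi(x_t,b_t)^\top,\qquad
\ell_t(\Theta)=m(\ip{\Theta}{v_t})-r_t\ip{\Theta}{v_t},\qquad
\cL_t=\sum_{s\le t}\ell_s .
\]
In round $t$, \texttt{Greedy Sampling} takes a minimizer $\hTheta_t$ of $\cL_{t-1}$ over $\cK$ and a greedy policy $\hpi_t$ for it. It draws $a_t$ from $\hpi_t$ and $b_t$ from $\rho$.\footnote{The original pseudocode sets $\hpi_1=\rho$, while the original analysis treats every round as greedy. With that initialization, Steps~1 and~2 below are unchanged and the regret bound gains the single term $\DGap_\eta(\rho)$.}

\begin{theorem}\label{thm:regret}
Let $\delta\in(0,1)$, $N=d^2\log(1+ST/d)$ and $\Gamma=\kappa^{-1}N+2\log(2/\delta)$. Under Assumption~\ref{ass:cov}, with probability at least $1-\delta$, \texttt{Greedy Sampling} satisfies
\[
\MBR_\eta(T)\le\min\Biggl\{\frac{\eta\beta\,\Gamma}{4\kappa\Cmin},\ \sqrt{\frac{T\,\Gamma}{2\kappa\Cmin}}\Biggr\}.
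\]
\end{theorem}

\begin{proof}
Let $R=\sum_{t\le T}\bigl(\ell_t(\hTheta_t)-\ell_t(\Theta_\star)\bigr)$, and let $\cE_t$ be the error $\cE$ of Theorem~\ref{thm:gap} in round $t$.

\medskip\noindent\textbf{\emph{1. The Excess Loss Is Logarithmic.}}
Since $\cL_T(\Theta_\star)\ge\cL_T(\hTheta_{T+1})$, telescoping gives
\[
R\le\sum_{t\le T}\bigl(\cL_t(\hTheta_t)-\cL_t(\hTheta_{t+1})\bigr).
\]
Put $\lambda=1/(S^2T)$, $V_t=\lambda I+\sum_{s\le t}v_sv_s^\top$ and $w=\hTheta_{t+1}-\hTheta_t$, so that $\norm{w}_2\le2S$. Optimality of $\hTheta_t$ gives $\ip{\nabla\cL_{t-1}(\hTheta_t)}{w}\ge0$. The gradient of $\ell_t$ is $v_t$ times a number in $[-1,1]$, and $\nabla^2\cL_t\succeq\kappa(V_t-\lambda I)$ on $\cK$. Writing $\norm{w}_V^2=w^\top Vw$ and completing the square, we get
\[
\cL_t(\hTheta_t)-\cL_t(\hTheta_{t+1})
\le\norm{v_t}_{V_t^{-1}}\norm{w}_{V_t}-\frac\kappa2\norm{w}_{V_t}^2+2\kappa\lambda S^2
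\le\frac{\norm{v_t}_{V_t^{-1}}^2}{2\kappa}+\frac1{2T}.
\]
Now $\norm{v_t}_{V_t^{-1}}^2=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. By the AM--GM inequality for the eigenvalues of $V_T$, these logarithms sum to at most $d^2\log(1+S^2T^2/d^2)\le2N$. Thus $R\le\kappa^{-1}N+\frac12$ on every trajectory.

\medskip\noindent\textbf{\emph{2. From Excess Loss to Squared Errors.}}
Let $Y_t=\exp\bigl(\frac12\ell_t(\Theta_\star)-\frac12\ell_t(\hTheta_t)\bigr)$, $z=\ip{\hTheta_t}{v_t}$ and $z_\star=\ip{\Theta_\star}{v_t}$. Given the past and $(x_t,a_t,b_t)$, the outcome $r_t=r$ has probability $e^{rz_\star-m(z_\star)}$. Summing over $r\in\{0,1\}$ and using $m''\ge\kappa$ between $z$ and $z_\star$ gives
\[
\E_{r_t}Y_t=\exp\Bigl(m\bigl(\tfrac{z+z_\star}2\bigr)-\tfrac{m(z)+m(z_\star)}2\Bigr)
\le e^{-\kappa(z-z_\star)^2/8}\le1-\frac{\kappa(z-z_\star)^2}{16}.
\]
The last step uses $e^{-u}\le1-u/2$ on $[0,1]$. It applies because $\kappa y^2\le\dot\mu(y)y^2\le e^{-|y|}y^2\le1$ for $y\in\{z,z_\star\}$.

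Let $\E_{t-1}$ denote expectation given the past. Averaging over $b_t$ first, Assumption~\ref{ass:cov} gives $\E_{t-1}(z-z_\star)^2\ge\Cmin\cE_t$. So $\E_{t-1}Y_t\le e^{-c\cE_t}$ with $c=\kappa\Cmin/16$. As $\cE_t$ is determined by the past, the product $\prod_tY_te^{c\cE_t}=\exp(c\sum_t\cE_t-R/2)$ has mean at most one. By Markov's inequality and Step~1, with probability at least $1-\delta$,
\[
\sum_{t\le T}\cE_t\le\frac{R/2+\log(1/\delta)}{c}\le\frac{8\Gamma}{\kappa\Cmin}.
\]

\medskip\noindent\textbf{\emph{3. From Squared Errors to Regret.}}
Sum Theorem~\ref{thm:gap} over $t$ with $L_\mu=\frac14$. For the second bound, use $\sum_t\sqrt{\cE_t}\le(T\sum_t\cE_t)^{1/2}$.
\end{proof}

\paragraph{Discussions.}
Theorem~4.2 of \citet{lee2026} bounds the regret by a constant times
\[
\min\bigl\{\eta\beta\kappa^{-1}\Cmin^{-1}N^2,\ \kappa^{-1/2}\Cmin^{-1/2}N\sqrt T\bigr\}
\qquad\text{when }\kappa^{-1}\log(2/\delta)\lesssim N .
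\]
(They suppress $S$ and constants inside logarithms, writing $d^2\log(T/d)$ and $\log(1/\delta)$.) Their side condition gives $\Gamma\lesssim N^2$, so Theorem~\ref{thm:regret} recovers both bounds. For fixed $\kappa$ and $\delta$, it saves a factor of order $N$ in the first and $\sqrt N$ in the second.

We do not revisit their Explore-Then-Commit analysis. It uses \eqref{eq:original} as a black box, so Theorem~\ref{thm:gap} can be substituted there.

\paragraph{Relations to Prior Works.}
The original proof combines a confidence sequence for generalized linear models, a Kronecker-product coverage lemma, the elliptical potential lemma and a self-bounding use of Freedman's inequality. We keep only the determinant computation behind the potential lemma.

Both of our replacements are known techniques. Step~1 is a version of the follow-the-leader analysis of \citet{hazan2007}. Step~2 is the likelihood-ratio argument that turns log-loss into Hellinger error \citep{zhang2006,foster2021}. It bounds the \emph{expected} errors directly, so no further concentration is needed. Passing through an online prediction guarantee follows \citet{foster2020}, whose reductions \citet{lee2026} mention as a route to efficient algorithms.

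\section{Conclusion}

The quadratic bound on the dual gap follows from comparing a linear estimation error with the quadratic margin of the greedy policy. The same comparison bounds the excess loss of the maximum likelihood estimator, and together they give logarithmic regret under coverage in each context. We have not tried to optimize the dependence on $\kappa$ or to exploit low rank.

\begin{thebibliography}{99}

\bibitem[Bonnans and Shapiro(2000)]{bonnans2000}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Foster and Rakhlin(2020)]{foster2020}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Foster et~al.(2021)]{foster2021}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin.
The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

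\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Hofbauer and Sorin(2006)]{hofbauer2006}
J.~Hofbauer and S.~Sorin.
Best response dynamics for continuous zero-sum games. \emph{Discrete and Continuous Dynamical Systems B}, 6(1):215--224, 2006.

\bibitem[Kakade et~al.(2012)]{kakade2012}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Regularization techniques for learning with matrices. \emph{Journal of Machine Learning Research}, 13:1865--1890, 2012.

\bibitem[Lee et~al.(2026)]{lee2026}
J.~Lee, M.~Hong, K.-S. Jun, C.~Yun, and S.-Y. Yun.
Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.

\bibitem[Munos et~al.(2024)]{munos2024}
R.~Munos, M.~Valko, D.~Calandriello, et~al.
Nash learning from human feedback. In \emph{ICML}, 2024.

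\bibitem[Nan et~al.(2026)]{nan2026}
T.~Nan, X.~Li, C.~Kroer, and T.~Lin.
Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, H.~Hong, and H.~Wang.
When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

\bibitem[Wu et~al.(2025)]{wu2025}
D.~Wu, C.~Shi, J.~Yang, and C.~Shen.
Greedy sampling is provably efficient for RLHF. In \emph{NeurIPS}, 2025.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.~Zhang, C.~Chen, and N.~Jiang.
Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.

\end{thebibliography}

\appendix

\section{The Value of the Game Without Compactness}\label{app:value}

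This appendix can be skipped whenever the minimax theorem applies, as \citet{lee2026} assume. We show that $\sup_p\inf_qJ_\eta(p,q;\hTheta)=\frac12$ for any convex $\Pi$. It follows that the maximin policies are exactly those satisfying \eqref{eq:ne}. The idea, that a small step toward a best response shrinks the gap, comes from the study of best-response dynamics \citep{hofbauer2006}.

Write $F(p,q)=J_\eta(p,q;\hTheta)-\frac12$ and $G(p)=-\inf_qF(p,q)\in[0,\infty)$. We must show that $\inf G=0$. Let $A$ be the unregularized part of $F$. It is an antisymmetric bilinear form whose kernel is bounded by $\frac12$. Put $\norm{h}^2=\E_x\norm{h_x}_1^2$.

Suppose first that $\eta<\infty$. Fix $p\in\Pi$ and $s\in(0,1)$, and choose $q\in\Pi$ with $F(p,q)\le-G(p)+s^2$. For any $\pi\in\Pi$, the bound $F(p,\frac{q+\pi}2)\ge-G(p)$ and \eqref{eq:sc} give
\[
F(p,\pi)\ge-G(p)-s^2+\frac{\norm{\pi-q}^2}{4\eta\beta}.
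\]
Also $F(q,\pi)-F(p,\pi)=A(q-p,\pi-q)-F(p,q)$ and $|A(q-p,\pi-q)|\le\norm{\pi-q}$. By concavity in the first argument,
\begin{align*}
F\bigl((1-s)p+sq,\pi\bigr)
&\ge F(p,\pi)-sF(p,q)-s\norm{\pi-q}\\
&\ge-(1-s)G(p)-2s^2+\frac{\norm{\pi-q}^2}{4\eta\beta}-s\norm{\pi-q}\\
&\ge-(1-s)G(p)-(2+\eta\beta)s^2 .
\end{align*}
Hence $\inf G\le(1-s)\inf G+(2+\eta\beta)s^2$, that is, $\inf G\le(2+\eta\beta)s$. Let $s\to0$.

Now let $\eta=\infty$ and fix $\tau>0$. Partition the unit ball into finitely many Borel cells, say $n$, and round each feature to a fixed point of its cell. By uniform continuity, small enough cells change every payoff by at most $\tau$. The rounded game has the cells as actions and the image of $\Pi$ as a convex policy class. On $n$ actions, the bounded regularizer $\frac n2\norm{\cdot}_2^2$ satisfies \eqref{eq:sc} with $\beta=1$. Apply the first case with this regularizer, let its weight tend to zero, and then let $\tau\to0$. \qed

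\section{Averaged Coverage Does Not Suffice}

\begin{proposition}\label{prop:counter}
There are two logistic GBPM instances with $d=3$ and rank-two parameters, a policy $\rho$ with $\E_x\E_{b\sim\rho_x}[\phi_b\phi_b^\top]=\frac14I$, and a constant $c_0>0$ with the following property. For every $T$, on at least one of the instances, \texttt{Greedy Sampling} has regret at least $c_0T$ with probability at least $\frac12$.
\end{proposition}

\begin{proof}
Take four equally likely contexts $0,1,2,3$ and three actions. In context $i\ge1$, every action has the standard basis vector $e_i$ as its feature. In context $0$, the features are $e_1$, $e_2$ and $0$. Let $\rho$ always choose the third action, so that its averaged second moment is $\frac14I$. Let $\Pi$ contain all policies, let $\psi$ be the KL divergence to the uniform distribution, and let $\eta=1$. The two parameters are $\Theta^\pm=\pm(e_1e_2^\top-e_2e_1^\top)$.

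Every comparison against $\rho$ has logit zero. The trajectory of the algorithm therefore has the same law on both instances.

A policy with zero gap under $\Theta^\pm$ is a best response to itself. Its distribution $p$ in context $0$ then minimizes $q\mapsto\pm\gamma(p_1q_2-p_2q_1)+\psi(q)$, where $\gamma=\mu(1)-\frac12>0$. So $p$ has full support and $\log(p_1/p_2)=\pm\gamma(p_1+p_2)$. No policy satisfies this for both signs.

The two gaps are continuous and nonnegative on the compact set $\Pi$, so their sum is at least some $2c_0>0$. On every trajectory, the two regrets then add up to at least $2c_0T$. One of them is at least $c_0T$ with probability at least $\frac12$.
\end{proof}

\end{document}
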